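# Domain Adaptation under Location-Scale Shift from an Arbitrary Source

Claude

*Autonomous unpublished manuscript*

## Abstract

Let the features $X$ be generated from a class label $Y$, and suppose that each class-conditional distribution undergoes its own unknown location-scale (LS) transformation between the training and test domains. Existing results recover the test distribution from unlabeled test data by assuming that all transformed conditionals are linearly independent. We remove this assumption and allow any training distribution, with no density or moment conditions. We show that (1) when the test class proportions are known, every test feature distribution has only finitely many LS explanations; (2) when they are unknown, almost every shift is identifiable if and only if no class is a transformed copy of another, and the same holds for general affine transformations; and (3) when the number of classes is fixed and their shapes differ on small blocks of features, kernel mean matching learns a randomly perturbed LS shift at rate $n^{-1/2}$, with sample size and running time polynomial in the dimension.

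## 1. Introduction

In unsupervised domain adaptation, one observes labeled data from $P^{tr}_{XY}$ and unlabeled data from $P^{te}_X$, and wants to predict well under $P^{te}_{XY}$. This requires a model of what changes. Zhang et al. (2013) proposed to treat $Y$ as a cause of $X$ and to let every feature change its location and scale, separately in every class. They called the model *LS conditional shift* (LS-ConS) when $P_Y$ is fixed, and *LS generalized target shift* (LS-GeTarS) when $P_Y$ changes as well. Their method transforms and reweights the training data until it reproduces $P^{te}_X$.

The method depends on one question: does reproducing $P^{te}_X$ force one to reproduce $P^{te}_{XY}$? Theorems 2 and 3 of Zhang et al. say yes under their assumption $A_2^{ConS}$. Write $P_i$ for the training distribution of class $i$ and $gP_i$ for its image under a map $g$. In the form in which it is used, the assumption requires that, for all LS maps $g_i,g_i'$,

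$$\sum_i\big(c_i\,g_iP_i+c_i'\,g_i'P_i\big)=0\quad\Longrightarrow\quad\text{every bracket vanishes.}$$

This is close to the desired conclusion and is hard to verify. It also fails for elementary distributions in every dimension (Sec. 5). Related independence assumptions support later extensions to learned components and generative networks (Gong et al., 2016; 2018). Other work assumes unchanged conditionals (Lipton et al., 2018), a representation with invariant conditionals (Tachet des Combes et al., 2020), a geometric matching of classes (Rakotomamonjy et al., 2020), or several source domains (Ng et al., 2026).

In this paper we answer the question for an arbitrary source. We first treat known class proportions and prove finite ambiguity for *every* shift. We then treat unknown proportions and give a necessary and sufficient condition for uniqueness under *almost every* shift. Finally, we make the second result quantitative and obtain a learning guarantee.

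These are also results about finite mixtures. Classical identifiability theory rests on linear independence (Teicher, 1963; Yakowitz & Spragins, 1968). For location-scale mixtures, this property and its stronger versions have been verified for particular families (Holzmann et al., 2006; Ho & Nguyen, 2015). Polynomial-time learning is known for Gaussian and other polynomial families (Moitra & Valiant, 2010; Belkin & Sinha, 2010), for smoothed axis-aligned Gaussians (Bhaskara et al., 2014), and for location mixtures with slowly decaying characteristic functions (Kalavasis et al., 2026). The last two results are polynomial in the number of components, which ours is not. To our knowledge, no earlier result allows arbitrary component shapes with unknown locations and scales.

Our proofs borrow several ideas. Turning a functional equation into differential equations is Abel's method from web geometry (Pereira & Pirio, 2015). The link between generic uniqueness, tangent spaces and the Gauss map comes from algebraic geometry (Chiantini & Ciliberto, 2002). The closest results there are those of Massarenti & Mella (2022), who assume a nondegenerate Gauss map, and Blomenhofer & Casarotti (2023), who treat finite-dimensional representations. The orbit of a probability distribution need not be an algebraic variety. We prove the required independence and nondegeneracy for every such orbit.

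## 2. Distribution Matching

**Transformations and Shapes** Let $P_1,\dots,P_C$ be any Borel probability measures on $\mathbb R^d$. An LS map is $g(x)=w\odot x+b$ with all $w_l\neq0$. Given a group $G$ of invertible affine maps, the model is

$$P^{te}_Y(i)=\pi_i,\qquad P^{te}_{X|Y=i}=g_iP_i,\qquad Q:=P_X^{te}=\sum_{i=1}^C\pi_i\,g_iP_i,\tag{1}$$

with $g_i\in G$. We call $\lambda=(\pi_i,g_i)_{i\le C}$ the *shift*. It is *identifiable* if every shift with the same $Q$ has the same $P^{te}_{XY}$. Two classes have the same *shape* if $P_j=gP_i$ for some $g\in G$.

**Kernel Embedding** We use the Gaussian embedding and the mixture map

$$\mu[P](z)=\int e^{-\|x-z\|^2}dP(x),\qquad \Phi(\lambda)=\sum_i\pi_i\,\mu[g_iP_i],$$

with norms taken in $\mathcal H=L^2([0,1]^d)$. Then $\|\mu[P]-\mu[P']\|$ is the maximum mean discrepancy for the characteristic kernel

$$\int_{[0,1]^d}e^{-\|x-z\|^2-\|x'-z\|^2}dz.$$

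This norm makes $\Phi$ real analytic however heavy the tails of the $P_i$ are.

## 3. Location-Scale Conditional Shift

We first suppose that $P_Y^{te}$ is known. This includes LS-ConS, where it equals $P_Y^{tr}$.

**Theorem 1** *Let $P_1,\dots,P_C$ and $Q$ be any probability measures on $\mathbb R^d$, and fix $\pi_1,\dots,\pi_C>0$. Only finitely many tuples $(g_1P_1,\dots,g_CP_C)$, with LS maps $g_i$, satisfy $\sum_i\pi_i\,g_iP_i=Q$.*

There are no exceptional sources or shifts. At the population level, unlabeled data always reduce LS-ConS to a choice among finitely many joint distributions. Labeled test points, if available, make that choice with exponentially small error probability.

All proofs are in the supplementary material. For Theorem 1, a continuum of solutions would force the characteristic functions to be finite sums of exponentials, powers and logarithms. We continue the resulting equations to complex scales and show that they contradict the positivity of the class masses.

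## 4. Generalized Target Shift

### 4.1. Identifiability

Now let $\pi$ be unknown. We need one assumption, and it concerns only the group.

$\mathbf{A}_1^{GeTarS}$: $G$ is a closed subgroup of the affine group and contains $x\mapsto wx+b$ for all scalars $w>0$ and all $b\in\mathbb R^d$.

Examples are the LS maps (with or without sign changes), the similarities, and all invertible affine maps. "Almost every" refers to Lebesgue measure on the simplex and Haar measure on $G$.

**Theorem 2** *Assume $A_1^{GeTarS}$ and let $P_1,\dots,P_C$ be arbitrary. For almost every shift $(\pi,g)$, the following holds. Whenever $\pi'_j\ge0$ and $g_j'\in G$ satisfy*

$$\sum_j\pi_j'\,g_j'P_j=\sum_i\pi_i\,g_iP_i,$$

*there is a permutation $\sigma$ with $\pi'_j=\pi_{\sigma(j)}$ and $g_j'P_j=g_{\sigma(j)}P_{\sigma(j)}$ for all $j$.*

*Consequently, almost every shift is identifiable if the classes have pairwise different shapes. Otherwise, almost no shift is identifiable.*

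Only the true shift is required to be generic. The source may be chosen adversarially, and the competing shift is unrestricted. In causal terms, if the domain draws its shift from any density, then almost surely the only ambiguity is an exchange of labels between classes of the same shape.

### 4.2. Assumptions and Stability

Estimation requires approximate matches to be approximately correct. Consider LS maps with positive scales on a block of $k\ge2$ features. Fix $R\ge2$ and put

$$\mathcal B=\{(w,b):w\in[1/R,R]^k,\ b\in[-R,R]^k\},\qquad \Lambda=([0,1]\times\mathcal B)^C\subset\mathbb R^N,$$

where $N=C(2k+1)$. Weights in $\Lambda$ need not sum to one. The next two assumptions set the units and a margin $\delta\in(0,1]$.

$\mathbf{A}_2^{GeTarS}$: For all $i$ and $l$, the set $\{(x,x'):\|x\|_\infty,\|x'\|_\infty\le R,\ |x_l-x_l'|\ge1/R\}$ has $P_i\otimes P_i$-measure at least $1/R$.

$\mathbf{A}_3^{GeTarS}$: $\|\mu[g'P_j]-m\,\mu[gP_i]\|\ge\delta$ for all $i\ne j$, $m\in\mathbb R$ and $g,g'\in\mathcal B$.

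The first holds for some $R$ whenever no feature is constant within a class. By compactness, the second holds for some $\delta$ whenever the shapes differ. The classes may overlap arbitrarily.

**Theorem 3** *There exist $K=K(C,k)$ and $t_0=t_0(C,k,R)>0$ with the following property. For every source satisfying $A_2^{GeTarS}$ and $A_3^{GeTarS}$, and every $0<t\le\min(t_0,\delta)$, all $\lambda\in\Lambda$ outside a set of volume at most $t$ satisfy*

$$\|\lambda-\lambda'\|\le t^{-K}\,\|\Phi(\lambda)-\Phi(\lambda')\|\qquad\text{for all }\lambda'\in\Lambda.\tag{2}$$

The bound is global in $\lambda'$, and the exponent does not depend on the source.

### 4.3. A Blockwise Kernel Estimator

LS maps commute with the selection of features. Cover the $d$ features by at most $d$ blocks of size $k$. For example, if the class shapes differ on some $k-1$ features, add each remaining feature to these in turn.

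On each block, replace $P_i$ and $Q$ by their empirical versions and minimize

$$\Big\|\sum_i\pi_i\,\mu[g_i\hat P_i]-\mu[\hat Q]\Big\|\tag{3}$$

over a grid of mesh $n^{-1/2}$ in $\text{simplex}\times\mathcal B^C$. This is the matching criterion of Zhang et al. (2013), with our kernel and without regularization. Each parameter is read from any block containing it.

**Theorem 4** *Fix $C,k,R$. Suppose that $A_2^{GeTarS}$ and $A_3^{GeTarS}$ hold on every block. Let the shift be random, and suppose that on every block its parameters have a joint density at most $\rho$ relative to the uniform law on $\mathrm{simplex}\times\mathcal B^C$. Take $n$ independent training points from each class and $n$ independent unlabeled test points. With probability at least $1-\eta$, the estimator (3) recovers all weights, locations and scales to within*

$$A\Big(\frac{\rho\,d}{\eta\,\delta}\Big)^{K+1}n^{-1/2},\qquad A=A(C,k,R).$$

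*It uses $O(d\,n^{N/2+2})$ kernel evaluations and arithmetic operations.*

An adversarial shift followed by uniform noise of width $\tau$ within the parameter set has $\rho=O(\tau^{-N})$. So the guarantee is also polynomial in $1/\tau$. The rate $n^{-1/2}$ is already optimal for a single Gaussian class.

## 5. Examples

The following examples show that the qualifications in Theorems 1 and 2 are needed.

*(a) Exceptional shifts exist.* Let $P_1$ be the standard exponential law, $P_2$ the same law conditioned on $[0,1]$, and $g(x)=x+1$. The shapes differ, but

$$P_1=e^{-1}gP_1+(1-e^{-1})P_2.$$

Thus $A_2^{ConS}$ fails, and every pure target shift with $\pi_1>0$ has a second LS-GeTarS explanation. Appending independent features with a common law gives the same failure in every dimension. Theorem 2 still identifies almost every shift of this source.

*(b) Theorem 1 needs known proportions.* For uniform laws, $U[0,1]=c\,U[0,c]+(1-c)\,U[c,1]$ for all $0<c<1$.

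*(c) Theorem 1 does not extend to rotations.* Split the uniform law on a disc into two sectors, and rotate both by the same angle.

*(d) The finite list can have several members, even for different shapes.* Mix the densities $3x^2$ and $\frac32(1-x^2)$ on $[0,1]$ with weights $\frac13$ and $\frac23$. Applying $x\mapsto1-x$ to both leaves the mixture uniform.

## 6. Conclusion and Discussions

Matching the feature distribution is justified without a linear independence assumption on the source. With known class proportions it always leaves finitely many LS explanations. With unknown proportions it almost always leaves one, up to exchanging classes of the same shape, and the inverse problem is polynomially stable.

Some limitations remain. Theorem 1 does not bound the length of the list. The exponent $K$ is large, and $t_0$ and $A$ come from compactness arguments. Theorem 4 concerns global minimization for a fixed number of classes, and says nothing about local optimization of (3).

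## References

Belkin, M. and Sinha, K. Polynomial learning of distribution families. In *FOCS*, 2010.

Bhaskara, A., Charikar, M., Moitra, A., and Vijayaraghavan, A. Smoothed analysis of tensor decompositions. In *STOC*, 2014.

Billingsley, P. Convergence of types in $k$-space. *Z. Wahrsch. Verw. Gebiete*, 5, 1966.

Blomenhofer, A. T. and Casarotti, A. Nondefectivity of invariant secant varieties. arXiv:2312.12335, 2023.

Carbery, A., Christ, M., and Wright, J. Multidimensional van der Corput and sublevel set estimates. *J. Amer. Math. Soc.*, 12, 1999.

Chiantini, L. and Ciliberto, C. Weakly defective varieties. *Trans. Amer. Math. Soc.*, 354, 2002.

Gong, M., Zhang, K., Liu, T., Tao, D., Glymour, C., and Schölkopf, B. Domain adaptation with conditional transferable components. In *ICML*, 2016.

Gong, M., Zhang, K., Huang, B., Glymour, C., Tao, D., and Batmanghelich, K. Causal generative domain adaptation networks. arXiv:1804.04333, 2018.

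Ho, N. and Nguyen, X. Identifiability and optimal rates of convergence for parameters of multiple types in finite mixtures. arXiv:1501.02497, 2015.

Holzmann, H., Munk, A., and Gneiting, T. Identifiability of finite mixtures of elliptical distributions. *Scand. J. Statist.*, 33, 2006.

Kalavasis, A., Kothari, P. K., Li, S., and Zampetakis, M. Learning mixture models via efficient high-dimensional sparse Fourier transforms. arXiv:2601.05157, 2026.

Lipton, Z., Wang, Y.-X., and Smola, A. Detecting and correcting for label shift with black box predictors. In *ICML*, 2018.

Łojasiewicz, S. *Ensembles semi-analytiques*. IHÉS, 1965.

Massarenti, A. and Mella, M. Bronowski's conjecture and the identifiability of projective varieties. arXiv:2210.13524, 2022.

Mather, J. Stability of $C^\infty$ mappings, IV. *Publ. Math. IHÉS*, 37, 1969.

Moitra, A. and Valiant, G. Settling the polynomial learnability of mixtures of Gaussians. In *FOCS*, 2010.

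Ng, I., Li, Y., Li, Z., Zheng, Y., Chen, G., and Zhang, K. A general representation-based approach to multi-source domain adaptation. arXiv:2604.23790, 2026.

Pereira, J. V. and Pirio, L. *An Invitation to Web Geometry*. Springer, 2015.

Rakotomamonjy, A., Flamary, R., Gasso, G., Alaya, M. Z., Berar, M., and Courty, N. Optimal transport for conditional domain matching and label shift. arXiv:2006.08161, 2020.

Tachet des Combes, R., Zhao, H., Wang, Y.-X., and Gordon, G. Domain adaptation with conditional distribution matching and generalized label shift. In *NeurIPS*, 2020.

Teicher, H. Identifiability of finite mixtures. *Ann. Math. Statist.*, 34, 1963.

van der Put, M. and Singer, M. F. *Galois Theory of Linear Differential Equations*. Springer, 2003.

Yakowitz, S. J. and Spragins, J. D. On the identifiability of finite mixtures. *Ann. Math. Statist.*, 39, 1968.

Zhang, K., Schölkopf, B., Muandet, K., and Wang, Z. Domain adaptation under target and conditional shift. In *ICML*, 2013.

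---

# Supplementary Material

## S1. Properties of the Embedding

The embedding $\mu$ extends to tempered distributions. It is injective into $\mathcal H$, because $\mu[u]$ is entire and the Fourier transform of a Gaussian has no zeros.

**Lemma 1** *For measures $P\ge0$ of mass at most one, $\mu[gP](z)$ is jointly analytic in $(g,z)$. Each of its derivatives is locally bounded uniformly in $P$, and is continuous in $P$ under vague convergence.*

*Proof.* Let complex $(g,z)$ be close to a real point at which $g$ is invertible, and put $y=g(x)-z$. For all real $x$ we have $\|\operatorname{Im}y\|\le\frac12\|\operatorname{Re}y\|+1$, and $\|\operatorname{Re}y\|\to\infty$ as $x\to\infty$. So $e^{-y\cdot y}$ is uniformly bounded and vanishes as $x\to\infty$. Integrate and apply Cauchy's formula. ∎

An element $\xi$ of the Lie algebra $\mathfrak g$ of $G$ is an affine vector field $v_\xi$. It acts on tempered distributions by

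$$\xi u=\tfrac{d}{ds}\exp(s\xi)u\big|_{s=0}=-\operatorname{div}(v_\xi u).$$

Since $\mu[\partial_lu]=\partial_l\mu[u]$ and $\mu[x_lu]=(z_l+\frac12\partial_l)\mu[u]$, it acts on embeddings as a differential operator of order at most two with polynomial coefficients.

## S2. Proof of Theorem 1

### S2.1. Reduction to a Curve of Solutions

LS maps act on each coordinate separately, and there are finitely many choices of signs. So we may take $d=1$ and $w_j>0$. We set $w_j=1$ when $P_j$ is a point mass, and show that finitely many parameter vectors solve the equation.

The solution set is compact. Indeed, $\pi_jg_jP_j\le Q$ gives tightness, which bounds $w_j$ and $b_j$. Suppose $w_j\to0$ and $b_j\to b$ along a sequence of solutions. Then $g_jP_j$ concentrates near $b$, while its mass on $\{0<|x-b|<r\}$ is at most $Q(0<|x-b|<r)/\pi_j$. Letting $r\to0$ shows that $P_j$ is a point mass, for which we set $w_j=1$.

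By Lemma 1 the solution set is real analytic. Suppose it is infinite. Then it has a non-isolated point, and the curve selection lemma (Łojasiewicz, 1965) gives a nonconstant analytic curve of solutions $g_j(s):x\mapsto w_j(s)x+b_j(s)$. Replacing $P_j$ by $g_j(0)P_j$, assume $g_j(0)=\mathrm{id}$.

An atom of $P_j$ must stay within the countable set of atoms of $Q$, so it does not move. Hence $g_j(s)$ is constant when $P_j$ is purely atomic. Now keep only the non-atomic parts of all measures. Merge terms with the same curve, and include $-Q$ in the term whose curve is constant. We obtain

$$\sum_{j=0}^Jg_j(s)u_j=0,\qquad J\ge1,\quad g_0\equiv\mathrm{id},$$

with pairwise distinct curves and non-atomic finite signed measures $u_j$. Their masses satisfy $m_1,\dots,m_J>0$ and $m_0=-\sum_{j\ge1}m_j$. In particular,

$$\sum_{j\in I}m_j\ne0\quad\text{for every nonempty proper subset }I\subset\{0,\dots,J\}.\tag{4}$$

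The Fourier transforms $\varphi_j(t)=\int e^{\mathrm itx}du_j(x)$ satisfy

$$\sum_je^{\mathrm ib_j(s)t}\varphi_j(w_j(s)t)=0.\tag{5}$$

### S2.2. The Form of the Characteristic Functions

We use the following fact twice.

**(W)** If $f_1,\dots,f_r$ are distinct analytic functions vanishing at $0$, then $e^{\alpha f_1},\dots,e^{\alpha f_r}$ are linearly independent for all but finitely many $\alpha\in\mathbb C$.

Indeed, their Wronskian divided by $\prod_je^{\alpha f_j}$ is a polynomial in $\alpha$. Its leading coefficient is the Vandermonde determinant of the $f_j'$, which is not identically zero.

For $c\in\mathbb R$, partition the indices $j$ according to the trajectory $s\mapsto g_j(s)c$. A *node* is a pair $v=(c,I)$, where $I$ is a cell of this partition.

**Lemma 2** *There are a finite set $\mathcal C\subset\mathbb R$ and functions $h_{jc}$, each a finite linear combination of terms $t^\alpha(\log t)^r$ with $\alpha\in\mathbb C$ and $r\in\mathbb Z_{\ge0}$, such that for $t>0$*

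$$\varphi_j(t)=\sum_{c\in\mathcal C}e^{\mathrm ict}h_{jc}(t),\qquad \sum_{j\in I}h_{jc}(w_j(s)t)=0\ \text{ at each node }(c,I),\ c\in\mathcal C.\tag{6}$$

*Proof.* The derivatives of (5) in $s$ at $s=0$ form a system of linear differential equations in $t$ with polynomial coefficients. The tuple $\varphi$ solves it in the sense of distributions.

*Formal solutions.* Consider a formal solution at infinity of the form $(e^{q(t)}h_j(t))_j$. Here $q$ is a polynomial in $t^{1/e}$ without constant term, for some integer $e\ge1$, and $h_j\in t^\beta\,\mathbb C((t^{-1/e}))[\log t]$. As a power series in $s$,

$$\sum_je^{q_j}h_j(w_jt)=0,\qquad q_j=q(w_jt)-q(t)+\mathrm ib_jt.$$

Collect the terms with equal $q_j$ and divide by $t^\beta$. This gives $\sum_Ie^{q_I}a_I=0$, with $a_I\in\mathbb C[[s]]((t^{-1/e}))[\log t]$.

We claim that every $a_I$ vanishes. Otherwise, take a nontrivial relation of this form with the fewest terms. It has at least two terms; label two of them $1$ and $2$. Differentiating in $s$ and eliminating the first term gives a shorter relation, so

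$$(\dot q_2-\dot q_1)a_1a_2=\dot a_1a_2-a_1\dot a_2.$$

The factor $\dot q_2-\dot q_1$ is nonzero and has positive degree in $t$. So the left side has degree greater than $\deg a_1+\deg a_2$, while the right side does not. This proves the claim.

Suppose $q$ is not of the form $\mathrm ict$ with $c$ real. Then $q_j=q_{j'}$ forces $w_j=w_{j'}$ and $b_j=b_{j'}$. Every group is a singleton, and all $h_j$ vanish.

Suppose $q=\mathrm ict$ with $c$ real. The groups are then the nodes at $c$, and $\sum_{j\in I}h_j(w_jt)=0$. The functions $w_j$ within a node are distinct. If $t^\alpha$ occurs in one of these $h_j$, the highest accompanying power of $\log t$ gives a nontrivial linear relation among the $w_j^\alpha$. By (W), only finitely many $\alpha$ occur. So every such formal solution is a finite sum satisfying the node identities.

*Actual solutions.* Let $\mathcal D=\mathbb C(t)\langle d/dt\rangle$, and let $\mathcal M$ be the quotient of $\mathcal D^{J+1}$ by the equations. Since $\mathcal D$ is a principal ideal domain, $\mathcal M$ is the direct sum of a free module and a module of finite dimension over $\mathbb C(t)$.

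A free summand would give operators $D_j$, not all zero, such that $(D_jf)_j$ is a solution for every $f$. Taking $f=e^{\gamma t^2}$ for a suitable $\gamma\ne0$ contradicts the classification above. So the equations are equivalent to a first-order system with rational coefficients, of some finite size $n_0$.

The Hukuhara–Turrittin theorem (van der Put & Singer, 2003, Ch. 3) says that such a system has $n_0$ independent formal solutions of the form just considered. These are finite sums, so they are independent actual solutions on $(0,\infty)$. Therefore, after removing finitely many points of $(0,\infty)$, $\varphi$ is a linear combination of them on each remaining interval.

Let $f^-$ and $f^+$ be the combinations on the two sides of a removed point $t_*$. For small $s\ne0$, distinct functions $w_j$ take distinct values. Fix one of these functions, $w$. As $t$ crosses $t_*/w(s)$ in (5), only the terms with $w_j\equiv w$ change formula. Continuing both identities analytically in $t$ and subtracting gives

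$$\sum_{j:\,w_j\equiv w}e^{\mathrm i\tau b_j(s)/w(s)}(f_j^+-f_j^-)(\tau)=0\qquad(\tau>0).$$

The functions $b_j/w$ in this sum are distinct. By (W), $f^+=f^-$. ∎

### S2.3. A Mass Identity

For an integer $r\ge0$, write the part of $h_{jc}$ with exponent $-r$ as $t^{-r}A_{jcr}(\log t)$, where $A_{jcr}$ is a polynomial.

Recall that if a finite combination of terms $\tau^\alpha(\log\tau)^r$ tends to zero as $\tau\to\infty$, then all its exponents have negative real part. The reason is that a nonzero trigonometric polynomial in $\log\tau$ does not tend to zero.

Take $\chi\in C_c^\infty(0,\infty)$. Since $u_j$ has no atoms, dominated convergence gives

$$\int e^{-\mathrm ic\tau t}\varphi_j(\tau t)\chi(t)\,dt\to0\qquad(\tau\to\infty).$$

Integration by parts shows that the terms of (6) with $c'\ne c$ contribute $o(1)$. Thus $\int h_{jc}(\tau t)\chi(t)\,dt\to0$ for every $\chi$, and so $A_{jc0}=0$.

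Next, $e^{-\mathrm iyt}\varphi_j(t)\to m_j$ as $t\downarrow0$, for every $y\in\mathbb C$. Expand the exponentials up to an $o(1)$ remainder and apply the same fact with $\tau=1/t$. The coefficient of $t^0$ gives

$$\sum_{c\in\mathcal C}\sum_{r\ge1}\frac{(\mathrm i(c-y))^r}{r!}A_{jcr}(L)=m_j\qquad\text{for all }y,L\in\mathbb C.\tag{7}$$

### S2.4. Complex Scales

Let $(L_j,b_j)_{1\le j\le J}$ be complex variables, and put $L_0=b_0=0$ and $w_j=e^{L_j}$. Define a closed analytic set $Z\subset\mathbb C^{2J}$ by two conditions at each node $v=(c,I)$ with $c\in\mathcal C$:

$$z_v:=w_jc+b_j\ \text{ is the same for all }j\in I,\qquad \sum_{j\in I}w_j^{-r}A_{jcr}(L_j)=0\quad(r\ge1).$$

By (6), $Z$ contains our curve, so it has a component of positive dimension.

Write $j\in v$ for $j\in I$. At a point of $Z$, and for any $x\in\mathbb C$, set

$$S_{jv}=\sum_{r\ge1}\frac{(\mathrm i(z_v-x))^r}{r!}\,w_j^{-r}A_{jcr}(L_j).$$

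The definition of $Z$, and (7) with $y=(x-b_j)/w_j$, give

$$\sum_{j\in v}S_{jv}=0,\qquad \sum_{v\ni j}S_{jv}=m_j.\tag{8}$$

Join two indices if they share a node. By (8), each connected component of this graph has total mass zero. By (4), the graph is connected. Hence $b$ is bounded on any subset of $Z$ on which $L$ is bounded.

We claim that $\|\operatorname{Re}L\|=o(\|L\|)$ as $\|L\|\to\infty$ in $Z$. Otherwise, along some sequence, $\operatorname{Re}L_j/\|L\|\to\ell_j$ with the $\ell_j$ not all zero. Since $\ell_0=0$, the indices attaining $\ell_*=\min_j\ell_j$ form a proper subset. Let $I_*$ be a connected component of the subgraph they induce, and let $x$ be the position $z_v$ of one node meeting $I_*$.

Two nodes containing $j$ have positions differing by $w_j(c-c')$. So every node meeting $I_*$ satisfies

$$|z_v-x|\le e^{(\ell_*+o(1))\|L\|}.$$

If such a node contains an index $j\notin I_*$, then $\ell_j>\ell_*$. Since $A_{jcr}(L_j)$ grows at most polynomially and $r\ge1$, we get $S_{jv}\to0$. Therefore (8) yields

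$$\sum_{j\in I_*}m_j=-\sum_{v\text{ meeting }I_*}\ \sum_{j\in v\setminus I_*}S_{jv}\longrightarrow0,$$

which contradicts (4). This proves the claim.

It follows that $\operatorname{Re}\sum_jL_j^2=\|\operatorname{Re}L\|^2-\|\operatorname{Im}L\|^2$ tends to $-\infty$ at infinity in $Z$. It thus attains a maximum on each irreducible component. By the maximum principle it is constant there, so the component is compact. A compact irreducible analytic subset of $\mathbb C^{2J}$ is a point. This contradicts the existence of a component of positive dimension. ∎

## S3. Proof of Theorem 2

Write $p_i=g_iP_i$, and define the finite-dimensional spaces

$$T_i=\mathbb Rp_i+\mathfrak gp_i,\qquad O_i=T_i+\operatorname{span}(\mathfrak g\mathfrak gp_i),\qquad T=\sum_iT_i.$$

The spaces $T_i$ and $O_i$ are the images under $g_i$ of the corresponding spaces for $P_i$. Call $g=(g_1,\dots,g_C)$ *regular* if the sum of the $O_i$ is direct.

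### S3.1. Almost Every Configuration Is Regular

**Lemma 3** *Almost every $g$ is regular. If $d\ge2$, then for every choice of linear parts, almost every choice of offsets is regular.*

*Proof.* Let $V$ be a finite-dimensional space of tempered distributions. Call $\omega$ a *frequency* of $V$ if some $u\in V$ has a finitely supported Fourier transform whose support contains $\omega$. There are finitely many frequencies. Write $\tau_b$ for translation by $b$.

*Claim: if $W$ is another such space and $V\cap\tau_bW\neq0$ for all $b$, then $V$ and $W$ share a frequency.*

On an open set where the intersection has minimal dimension, choose a smooth nonzero $u(b)\in W$ with $\tau_bu(b)\in V$. Fix a coordinate $l$ and write $\partial=\partial/\partial x_l$. Differentiating in $b_l$ shows that

$$(\partial_{b_l}-\partial)^nu(b)\in\tau_{-b}V\qquad\text{for all }n\ge0.\tag{9}$$

The $\mathbb R[\partial]$-module generated by $W$ is free of finite rank modulo its torsion. Fix a basis of this quotient, so that its elements become vectors of polynomials and have a degree.

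If some $u(b)$ is not torsion, choose $b$ maximizing its degree. The $b$-derivatives of $u$ have no larger degree. So the degrees in (9) increase strictly with $n$, contradicting $\dim V<\infty$.

Hence, for every $l$, a nonzero polynomial in $\partial/\partial x_l$ annihilates $u(b)$. Its Fourier transform therefore has finite support, and translation preserves that support. This proves the claim.

We now find the possible frequencies of $O_i$. Test $u\in O_i$ against $e^{\mathrm i\omega\cdot x}\psi(\epsilon x)$, where $\psi$ is a Schwartz function with compactly supported Fourier transform. This amounts to applying at most two affine vector fields to the test function and integrating against $p_i$. As $\epsilon\to0$, the result is $o(\epsilon^{-2})$ by dominated convergence, and it is $O(1)$ when $\omega=0$.

If $\hat u$ has finite support containing $\omega$, then for small $\epsilon$ the result is $\int f(x)\psi(\epsilon x)\,dx$ for a nonzero polynomial $f$. For suitable $\psi$ this has order at least $\epsilon^{-d}$. So $O_i$ has no frequencies when $d\ge2$, and it never has frequency $0$.

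Add the classes one at a time, with $V=O_1+\dots+O_{i-1}$. A suitable dilation moves the frequencies of $O_i$ off those of $V$; none is needed when $d\ge2$. By the claim, a translation then makes $O_i\cap V=0$. So each connected component of $G^C$ contains a regular point. When $d\ge2$, so does each set with fixed linear parts. Irregularity is the vanishing of an analytic Gram determinant, and the lemma follows. ∎

### S3.2. Orbits Have No Flat Directions

Let $p$ be a probability measure, and let $\psi\in C_c^\infty$ equal $1$ near $0$. By dominated convergence, the functional $u\mapsto\lim_{\epsilon\to0}\langle u,\psi(\epsilon\,\cdot)\rangle$ equals $1$ on $p$ and vanishes on $\mathfrak gp$ and $\mathfrak g\mathfrak gp$. In particular, $\mathbb Rp\cap\mathfrak gp=0$.

**Lemma 4** *If $\xi\in\mathfrak g$ and $\mathfrak g\xi p\subset\mathbb Rp+\mathfrak gp$, then $\xi p=0$.*

*Proof.* Put $\nu=\xi p$. The functional above shows that $\mathfrak g\nu\subset\mathfrak gp$.

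We first use the argument of Mather (1969, Lemma 3.1). We have $\mathfrak g(p+s\nu)\subset\mathfrak gp$, with equality at $s=0$ and hence for small $s$. Choose a smooth $\zeta(s)\in\mathfrak g$ with $\zeta(s)(p+s\nu)=\nu$, and solve $\dot g=\zeta g$ with $g(0)=\mathrm{id}$. The derivative of $g(s)^{-1}(p+s\nu)$ vanishes. Thus

$$p+s\nu=g(s)p\qquad\text{for small }|s|.$$

So $\nu$ is a signed measure of mass zero, and $|\nu|$ is dominated by a multiple of $p$. Suppose $\nu\ne0$.

For small $s$, the measures $p+s\nu$ have the same support. Restricting to its affine hull, we may assume that $p$ is *full*, meaning that no hyperplane carries it. Then

$$\beta:=\sup\{p(H):H\text{ a hyperplane}\}<1.$$

Otherwise, hyperplanes of mass tending to one would all meet a fixed ball, and a subsequence would converge to a hyperplane of mass one.

Let $(s_-,s_+)$ be the largest open interval around $0$ on which $p+s\nu$ is an invertible affine image of $p$. Positivity forces $s_+<\infty$. The measure $p+s_+\nu$ gives every hyperplane mass at most $\beta$, so it is full.

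The convergence of types theorem (Billingsley, 1966) says that if $p$ is full and $g_np$ converges weakly to a full measure, then a subsequence of $g_n$ converges to an invertible affine map. Hence there are $s_n\uparrow s_+$ and $g_n\to g_\infty$ with $p+s_n\nu=g_np$.

The orbit map $g\mapsto\mu[gp]$ of the full affine group is analytic and has constant rank. So it maps a neighborhood of $g_\infty$ onto an analytic submanifold of $\mathcal H$. The line $s\mapsto\mu[p+s\nu]$ meets this submanifold at $s_+$ and at points accumulating there. By analyticity, it lies in the submanifold for all $s$ near $s_+$. This contradicts the definition of $s_+$. ∎

At a regular $g$, directness of the sum of the $O_i$ and Lemma 4 give

$$\sum_i\zeta\,\xi_ip_i\in T\ \text{ for all }\zeta\in\mathfrak g\quad\Longrightarrow\quad\xi_ip_i=0\ \text{ for all }i.\tag{10}$$

### S3.3. Second-Order Contact Determines the Classes

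Let $G_i$ be the stabilizer of $P_i$, and regard $\Phi$ as a map on the manifold $\prod_i(\mathbb R\times G/G_i)$. Call $\lambda=(\pi,g)$ *regular* if $g$ is regular and all weights are positive. At such a point, $D\Phi$ is injective with range $\mu[T]$. We omit $\mu$ from the formulas below.

**Lemma 5** *Let $\lambda$ and $\lambda'$ be regular, and let $F$ be a smooth map defined near $\lambda$ with $F(\lambda)=\lambda'$. Suppose that $\Phi-\Phi\circ F$ and its first two derivatives vanish at $\lambda$. Then $\lambda$ and $\lambda'$ have the same weighted components up to a permutation.*

*Proof.* Write $q_j=g_j'P_j$. Equality of first derivatives shows that $DF$ is invertible and that the two points have the same space $T$.

The second derivative of $\Phi$, taken modulo $T$, defines a bilinear map $B$ on $T$ that does not depend on the choice of coordinates. For $u=\sum_i(\alpha_ip_i+\xi_ip_i)$ and $\tilde u=\sum_i(\tilde\alpha_ip_i+\tilde\xi_ip_i)$, it is

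$$B(u,\tilde u)=\sum_i\pi_i^{-1}\tilde\xi_i\xi_ip_i\pmod T.\tag{11}$$

By the chain rule and equality of second derivatives, the same $B$ is given by the primed version of (11), with $(\pi_j',q_j)$ in place of $(\pi_i,p_i)$.

The primed formula gives $B(q_j,\cdot)=0$. Write $q_j=\sum_i(M_{ji}p_i+\xi_ip_i)$, and take $\tilde u=\sum_i\pi_i\zeta p_i$ in (11). Then (10) gives $\xi_ip_i=0$. So

$$q_j=\sum_iM_{ji}p_i,\qquad\text{and hence}\qquad\zeta q_j=\sum_iM_{ji}\,\zeta p_i\quad(\zeta\in\mathfrak g).\tag{12}$$

Let $\xi$ generate a nontrivial translation, so that $\xi p_i\ne0$. For $j\ne j'$, the primed formula gives $B(\xi q_j,\zeta q_{j'})=0$. By (11) and (12),

$$\sum_i\zeta\,\big(\pi_i^{-1}M_{ji}M_{j'i}\,\xi\big)p_i\in T\qquad\text{for all }\zeta\in\mathfrak g.$$

A second application of (10) gives

$$M_{ji}M_{j'i}=0\qquad(j\ne j').\tag{13}$$

The $C$ rows of $M$ are nonzero and have disjoint supports. So each has exactly one nonzero entry, which equals $1$ by comparing masses. Finally, $\Phi(\lambda)=\Phi(\lambda')$ and the linear independence of the $p_i$ identify the weights. ∎

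### S3.4. Completion of the Proof

Points with a zero weight or an irregular $g$ form a null set $\mathcal N$. At a regular $\lambda$, choose a bounded linear left inverse $U$ of $D\Phi(\lambda)$. Then $U\Phi$ is a smooth map between manifolds of equal dimension, so $U\Phi(\mathcal N)$ is null. It is also a diffeomorphism near $\lambda$. A countable cover shows that, for almost every $\lambda$, all its competitors are regular.

Now take a regular pair with $\Phi(\lambda)=\Phi(\lambda')$, and let $U$ be a left inverse of $D\Phi(\lambda')$. All nearby pairs with equal images lie on the graph of the analytic map

$$F=\big(U\Phi|_{\text{near }\lambda'}\big)^{-1}\circ U\Phi,\tag{14}$$

defined on a ball around $\lambda$. Countably many such graphs cover all regular pairs with equal images.

Suppose that a set of $\lambda$ of positive measure has competitors that are not permutations. Then one graph contains such pairs over a set of positive measure. On that set $\Phi=\Phi\circ F$, and by analyticity this holds on the whole ball. Lemma 5 gives a contradiction.

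The exceptional set is invariant under a common rescaling of the weights, so it is also null on the simplex. If the shapes differ, $\sigma$ must be the identity. If classes $i$ and $j$ have the same shape, exchanging their weighted components preserves $Q$, and it changes $P^{te}_{XY}$ whenever $\pi_i\ne\pi_j$. ∎

## S4. Proof of Theorem 3

### S4.1. Two Uniform Estimates

Here $A$ denotes constants depending only on $C,k,R$.

The set in $A_2^{GeTarS}$ is compact. So the measures of mass at most one satisfying that assumption form a vaguely compact family $\mathcal S$. Lemmas 3 and 4 apply to its members after normalization. No $P\in\mathcal S$ has a constant feature. Hence $gP=P$ implies $g=\mathrm{id}$, and $\xi P=0$ implies $\xi=0$.

The first estimate is that, for $P\in\mathcal S$, $g,g'\in\mathcal B$ and $m\in\mathbb R$,

$$\|\mu[gP]\|\ge1/A,\qquad |m-1|+\|g-g'\|\le A\,\|\mu[g'P]-m\,\mu[gP]\|.\tag{15}$$

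The first inequality follows from compactness and Lemma 1. Suppose the second failed along a sequence. Then $m$ would be bounded, and a limit point would satisfy $g'P=m\,gP$, so that $m=1$ and $g=g'$. The normalized parameter differences would converge to a nonzero kernel vector of the derivative of $(m,g)\mapsto m\,\mu[gP]$. That derivative is injective, which proves (15).

For the second estimate, fix a basis $\zeta_1,\dots,\zeta_{2k}$ of $\mathfrak g$, and define a linear map into $\mathcal H^{2k}$ by

$$\Gamma(g):(\xi_i,c_{ri},\theta_{ri})\longmapsto\Big(\sum_i\mu\big[\zeta_r\xi_ip_i-c_{ri}p_i-\theta_{ri}p_i\big]\Big)_{r\le2k},$$

where $\xi_i,\theta_{ri}\in\mathfrak g$ and $c_{ri}\in\mathbb R$. By (10), it is injective at regular $g$. Put

$$\Delta(\lambda)=\pi_1\cdots\pi_C\det(\Gamma^*\Gamma).$$

**Lemma 6** *There is $r_0=r_0(C,k)$ such that, on a fixed slightly larger box containing $\Lambda$,*

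$$\operatorname{vol}\{|\Delta|\le h\}\le A\,h^{1/r_0}\qquad(0<h\le1),$$

*uniformly over $P_1,\dots,P_C\in\mathcal S$.*

*Proof.* Let $\Gamma$ have $n_1$ columns, viewed as functions of $(z,r)$. Let $\Omega$ be the determinant of these functions evaluated at $n_1$ arguments $(z_a,r_a)$. By Andréief's identity, $\det(\Gamma^*\Gamma)=\|\Omega\|_{L^2}^2/n_1!$.

Consider the offset $b$ of feature $l$ in class $i$. Each entry belonging to class $i$ is a sum of terms $b^mf(z-be_l)$ with $m\le2$. The other entries do not depend on $b$. So $\Omega$ is annihilated by

$$\prod_{S\subset\{1,\dots,n_1\}}\Big(\partial_b+\sum_{a\in S}\frac{\partial}{\partial z_{a,l}}\Big)^{2n_1+1},$$

which is monic in $\partial_b$ of order $n_2=(2n_1+1)2^{n_1}$.

Suppose that at some $g$, all mixed offset derivatives of $\Omega$ of order less than $n_2$ in each offset vanished for all arguments. These equations would make all offset derivatives vanish there. By analyticity, $\Omega$ would vanish for all offsets, contradicting Lemma 3 because $k\ge2$. So the vanishing order of $\Delta$ is everywhere at most some $r_0(C,k)$.

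At each source and each parameter, some directional derivative of $\Delta$ of order $r\le r_0$ is therefore nonzero. By Lemma 1, it stays bounded away from zero for nearby sources and parameters. The case $r=0$ is immediate. For $r\ge1$, the sublevel estimate says that if $|f^{(r)}|\ge c$ on an interval, then $\{|f|\le h\}$ has length at most $c_r(h/c)^{1/r}$ (Carbery et al., 1999). Apply it along parallel lines, integrate, and take a finite cover. ∎

### S4.2. The Stability Argument

Put $\epsilon=t^K$. Call $\lambda'\in\Lambda$ a *partner* of $\lambda$ if

$$\|\Phi(\lambda)-\Phi(\lambda')\|<\epsilon\,\|\lambda-\lambda'\|.$$

Suppose that the points having a partner occupy volume greater than $t$.

Let $a$ denote positive exponents that depend only on $C$ and $k$, and may change from line to line. A quantity is *moderate* if it is at most $t^{-a}$, and *negligible* if it is at most $t^{-a}\epsilon^{1/a}$. The constants $A$ are moderate once $t_0$ is small. The argument has finitely many steps, and no $a$ depends on $K$. So a large $K=K(C,k)$ makes every negligible quantity below smaller than the reciprocal of every moderate one.

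*Step 1: both points are well conditioned.* By Lemma 6, discarding volume $t/4$ leaves only points at which $1/\Delta$ is moderate. At these points, $\Gamma$ and $D\Phi$ have moderate left inverses. Second derivatives are bounded, so the points are covered by moderately many balls on which $\Phi$ has a moderate inverse Lipschitz constant. Consequently, those mapped into any given ball of radius $h$ in $\mathcal H$ occupy volume at most $t^{-a}h^N$.

The function $\Delta$ is uniformly Lipschitz. By Lemma 6, the set $\{\lambda'\in\Lambda:\Delta(\lambda')\le h\}$ therefore meets at most $Ah^{1/r_0-N}$ cubes of a grid of side $h$. For $h\ge\epsilon$, the remaining points with a partner in this set occupy volume at most $t^{-a}h^{1/r_0}$. This is at most $t/4$ for a suitable $h$ with $1/h$ moderate.

We are left with volume at least $t/2$. For each remaining $\lambda$ and each partner $\lambda'$, both $1/\Delta(\lambda)$ and $1/\Delta(\lambda')$ are moderate. The inverse Lipschitz bound near $\lambda$ also shows that

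$$1/\|\lambda-\lambda'\|\ \text{ is moderate.}\tag{16}$$

*Step 2: a smooth approximate partner.* Cover $\Lambda$ by cubes of side $t^a$. By the pigeonhole principle, there are cubes $E,E'$ and a set $E_0\subset E$ of remaining points such that each point of $E_0$ has a partner in $E'$ and $1/\operatorname{vol}(E_0)$ is moderate.

Fix one such partner, and let $U$ be a moderate left inverse of $D\Phi$ there. The map $U\Phi$ has derivative the identity at that point and moderate second derivatives. If the exponent defining the cubes is large enough, the inverse function theorem gives a branch of $(U\Phi)^{-1}$ that is defined on $U\Phi(E\cup E')$ and inverts $U\Phi$ on $E'$.

So (14) defines $F$ on all of $E$, with moderate derivatives up to order three. For $\lambda\in E_0$, the point $F(\lambda)$ is negligibly far from its partner in $E'$. Hence $\Psi=\Phi-\Phi\circ F$ is negligible on $E_0$.

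*Step 3: approximate second-order contact.* Let $f$ be a Hilbert-valued function on an interval of length at most one, with $\|f''\|\le M_0$. Suppose $\|f(s)\|\le\gamma$ and $\|f'(s)\|\ge\theta$. Taylor's formula gives

$$\|f(s')\|>\gamma\qquad\text{whenever }4\gamma/\theta<|s'-s|\le\theta/M_0.$$

So such points $s$ occupy length at most $8(M_0/\theta+1)\gamma/\theta$. This is negligible if $M_0$ is moderate, $\gamma$ is negligible and $\theta=\gamma^{1/3}$.

Apply this along coordinate lines, first to $\Psi$ and then to its first derivatives. Only negligible volume is removed from $E_0$. So there is a point $\lambda\in E_0$ at which $\Psi$, $D\Psi$ and $D^2\Psi$ are all negligible.

*Step 4: the components nearly agree.* Let $F(\lambda)=(\pi',g')$ and $q_j=g_j'P_j$, and let $T'$ be the space $T$ at this point. Write $\approx$ when two numbers, or the embeddings of two distributions, differ negligibly. The proof of Lemma 5 uses three ingredients, and each holds with negligible error.

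1. The map $DF$ has a moderate inverse, because $D\Phi(\lambda)\approx D\Phi(F(\lambda))\,DF$. So moderate elements of $T$ and of $T'$ approximate each other. If $u,\tilde u\in T$ approximate moderate $u',\tilde u'\in T'$, then their parameter vectors correspond under $DF$ up to negligible error. By the chain rule, the two versions of (11) then agree modulo $T$, up to negligible error.

2. If each $\sum_i\zeta_r\xi_ip_i$ is negligibly far from $T$, then all $\xi_i$ are negligible. This version of (10) follows from the moderate left inverse of $\Gamma$.

3. An approximate identity $q_j\approx\sum_iM_{ji}p_i$ with moderate coefficients survives the application of $\zeta_r$. Indeed, by Lemma 1 the embedding $f$ of the difference has a moderate Sobolev norm $\|f\|_{H^4}$ on the cube. The operator $\zeta_r$ acts on it with order at most two, and $\|f\|_{H^2}\le A\|f\|_{L^2}^{1/2}\|f\|_{H^4}^{1/2}$.

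The derivation of (12) and (13) therefore gives a moderate matrix $M$ with

$$q_j\approx\sum_iM_{ji}p_i,\qquad M_{ji}M_{j'i}\approx0\quad(j\ne j').$$

By (15), each row $j$ has an entry of magnitude at least $1/A$, say in column $\sigma(j)$. All other entries of that column are negligible. So $\sigma$ is a permutation, and $q_j\approx M_{j\sigma(j)}\,p_{\sigma(j)}$.

These relations persist when $F(\lambda)$ is replaced by the nearby partner $\lambda'\in\Lambda$. Since $\delta\ge t$, assumption $A_3^{GeTarS}$ forces $\sigma=\mathrm{id}$. Then (15) gives $g'\approx g$. It follows that $\sum_i(\pi_i-\pi_i')p_i\approx0$, and the left inverse of $\Gamma$ gives $\pi'\approx\pi$. Thus $\|\lambda-\lambda'\|$ is negligible, contradicting (16). ∎

## S5. Proof of Theorem 4

Fix a block. Suppose that a pair with weights on the simplex violates (2) even after the right side is doubled. Multiplying both weight vectors by any $s\in[\frac12,1]$ then gives a pair violating (2). By Theorem 3 and integration over $s$, the true shift fails the doubled inequality with probability at most $A\rho t$.

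Take $t=\min\{t_0,\delta,\eta/(2A\rho d)\}$. With probability at least $1-\eta/2$, the doubled inequality holds on every block.

Let $\hat\Phi$ be the empirical version of $\Phi$, and put

$$\mathcal E=\sup_\lambda\|\hat\Phi(\lambda)-\Phi(\lambda)\|+\|\mu[\hat Q]-\mu[Q]\|.$$

By Lemma 1, each fixed $g$-derivative of $\mu[g\hat P_i]-\mu[gP_i]$ is an average of $n$ independent, centered, uniformly bounded elements of $\mathcal H$. Its mean square is at most $A/n$. The same holds for $\mu[\hat Q]-\mu[Q]$, given the shift. Sobolev embedding in the variable $g\in\mathcal B$ then gives $\mathbb E\,\mathcal E\le A/\sqrt n$.

By Markov's inequality, with probability at least $1-\eta/2$ we have $\mathcal E\le2Ad/(\eta\sqrt n)$ on every block.

Compare the minimizer $\hat\lambda$ of (3) with the grid point nearest to $\lambda$. This gives $\|\Phi(\hat\lambda)-\Phi(\lambda)\|\le2\mathcal E+A/\sqrt n$. On both events,

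$$\|\hat\lambda-\lambda\|\le2t^{-K}\big(2\mathcal E+A/\sqrt n\big),$$

which is the stated bound after enlarging $A$.

Each grid has $O(n^{N/2})$ points, and one evaluation of (3) takes $O(n^2)$ kernel evaluations. There are at most $d$ blocks. ∎
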